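\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\rr{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cV{\mathcal{V}}
\def\eps{\varepsilon}

\renewcommand{\baselinestretch}{1.3}

\title{A short proof of the factor-two bound on cooperation\\
in equal-speed three-pursuer single-evader games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Casini and Garulli on the benefit of cooperation among pursuers is revisited. The game is played in the plane, in continuous time, by three pursuers and an equally fast evader, which starts strictly inside their convex hull and whose current velocity they observe. The theorem states that the worst-case capture time of the classical decentralized strategy is at most twice the optimal cooperative one. A short proof is given. It is based on the barycentric coordinates of the evader in its initial Voronoi cell, which yield the exact decentralized game length without case analysis. It is also proved that the ratio of the two times comes arbitrarily close to both 1 and 2.
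\end{abstract}

\begin{keywords}
pursuit-evasion games, cooperative control, parallel pursuit, barycentric coordinates.
\end{keywords}

\section{Introduction}\label{sec:intro}

The capture of one evader by a team of equally fast pursuers is a classical problem in differential games \cite{isaacs,petrosyan}. If the evader starts strictly inside the convex hull of the team, the pursuers can win \cite{pshenichnyi,jankovic}, and they need no communication to do so. It suffices that each of them keeps its line of sight parallel to the initial one and closes in whenever it can. This decentralized strategy was analyzed by Pshenichnyi \cite{pshenichnyi} in continuous time and by Kopparty and Ravishankar \cite{kopparty} in discrete time. The longest evasion against such parallel pursuit has also been studied through linear programming \cite{pashko}. For strategies in which the pursuers share information, see, e.g., \cite{zhou,switching}.

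The two approaches were compared by Casini and Garulli \cite{source}, see also the later article \cite{journal}. For three pursuers in the plane, they computed the decentralized game length $M_\cD$ and proved that
$$
M_\cC\le M_\cD\le 2M_\cC\ ,
$$
where $M_\cC$ is the optimal cooperative game length \cite[Theorem~3]{source}. The hard part is to show that no evader outlasts their expression for $M_\cD$. In \cite{source}, the headings of the evader are split into six sectors, a trigonometric formula for the derivative of that expression is obtained in each sector, and the resulting piecewise function is maximized.\footnote{Comparisons between proofs refer to \cite{source}. The full texts of \cite{pashko} and \cite{journal} were not available for this work.}

In this paper, that analysis is replaced by the one-line inequality \eqref{eq:key}. The idea is to write the position of the evader as a weighted sum of the vertices of its \emph{initial} Voronoi cell. Any motion transfers weight between the vertices, and capture occurs as soon as some vertex has given away as much as it held at the start. Hence, the best the evader can do is to carry the initial weight of each vertex to the farthest one. This gives the exact value of $M_\cD$ as a convex combination of edge lengths, and the factor two follows at once. The tightness of both bounds is proved as well, in the limiting sense in which it is established in \cite{source}. No earlier result is assumed in the proofs.

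The game is defined in Section~\ref{sec:PEG}. Section~\ref{sec:decentralized} contains the computation of $M_\cD$, and Section~\ref{sec:lower} a lower bound on $M_\cC$. The main theorem and its tightness are proved in Section~\ref{sec:comparison}. Two examples are given in Section~\ref{sec:examples}, and final comments in Section~\ref{sec:conclusions}.

\section{Pursuit-evasion game}\label{sec:PEG}

\subsection{Notation}
We write $\|v\|$ for the Euclidean norm of a vector $v$ and $v'$ for its transpose. For $x\in\rr$, we set $[x]_+=\max\{x,0\}$. Relations involving time derivatives are meant to hold almost everywhere.

\subsection{Problem formulation}
The setting is the continuous-time one of \cite{source}. The positions $E(t)\in\rr^2$ of the evader and $P_i(t)\in\rr^2$ of the pursuers obey
$$
\dot E(t)=e(t)\ ,\qquad \dot P_i(t)=w_i(t)\ ,\quad i=1,2,3\ .
$$
Let $z_i=P_i-E$. The game ends with capture at the first time at which some $z_i$ vanishes. Two assumptions are in force in all the statements below.

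\begin{assumption}\label{ass:speed}
The velocities are measurable functions of time, with $\|e(t)\|=\|w_i(t)\|=1$.
\end{assumption}
\begin{assumption}\label{ass:hull}
$E(0)$ is an interior point of the convex hull of $P_1(0),P_2(0),P_3(0)$.
\end{assumption}

A \emph{cooperative} strategy selects each $w_i(t)$ from $e(t)$ and the positions of all the players. It is \emph{decentralized} in the special case in which $w_i(t)$ depends only on $e(t)$, $E(t)$ and $P_i(t)$. The \emph{game length} of a strategy is the supremum of the capture time over all the motions of the evader. The infimum of the game length over all cooperative strategies is denoted by $M_\cC$.

The initial Voronoi cell of the evader is the set of points at least as close to $E(0)$ as to every $P_i(0)$, i.e.,
\begin{equation}\label{eq:cell}
\cV=\left\{X\colon z_i(0)'(X-E(0))\le\tfrac12\|z_i(0)\|^2,\ i=1,2,3\right\}.
\end{equation}
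Assumption~\ref{ass:hull} says that no $v\ne0$ satisfies $z_i(0)'v\le0$ for all $i$, so it is equivalent to the boundedness of $\cV$. Thus $\cV$ is a triangle with $E(0)$ in its interior. Its $i$-th edge has outward unit normal $\nu_i=z_i(0)/\|z_i(0)\|$ and lies on a line at distance $\|z_i(0)\|/2$ from $E(0)$. Let $V_i$ be the vertex opposite to this edge, and $h_i$ the altitude from $V_i$. Labels are chosen so that
$$
l=\|V_1-V_2\|\ \ge\ m=\|V_1-V_3\|\ \ge\ \|V_2-V_3\|\ .
$$
The triangle $\cV$ is kept fixed during the game. The barycentric coordinates $\lambda_i(t)\in\rr$ of the evader are defined by
\begin{equation}\label{eq:bary}
E(t)=\sum_i\lambda_i(t)V_i\ ,\qquad \sum_i\lambda_i(t)=1\ .
\end{equation}
Their initial values are denoted by $a_i=\lambda_i(0)>0$.

\section{Decentralized pursuit strategy}\label{sec:decentralized}

In the strategy of \cite{pshenichnyi,kopparty}, called $\cD$-strategy in \cite{source}, pursuer $i$ copies the velocity $e$ if $z_i'e\le0$. Otherwise, it mirrors $e$ in the perpendicular bisector of the segment joining $E$ and $P_i$. That is, $w_i=w(z_i,e)$, where
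\begin{equation}\label{eq:D}
w(z,e)=e-2\,\frac{[z'e]_+}{\|z\|^2}\,z\ .
\end{equation}
The next lemma shows that capture occurs exactly when the accumulated decrease of some $\lambda_i$ reaches $a_i$.

\begin{lemma}\label{lem:budget}
Under the $\cD$-strategy, up to and including the capture time,
\begin{equation}\label{eq:budget}
\frac{\|z_i(t)\|}{2h_i}=a_i-\int_0^t[-\dot\lambda_i(\tau)]_+\,d\tau\ ,\quad i=1,2,3\ .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:D}, $\dot z_i=w_i-e$ is a multiple of $z_i$. So $z_i$ keeps the direction $\nu_i$, and $\frac{d}{dt}\|z_i\|=-2[\nu_i'e]_+$. On the other hand, $h_i\lambda_i$ is the signed distance of the evader from the line of the $i$-th edge of $\cV$, positive inwards. Hence $\|z_i(0)\|=2h_ia_i$ and $\nu_i'e=-h_i\dot\lambda_i$. Integration gives \eqref{eq:budget}.
\end{proof}

\subsection{Longest evasion against the $\cD$-strategy}

Let $W_i$ be a vertex of $\cV$ farthest from $V_i$, and let $r_i=\|W_i-V_i\|$. Thus $r_1=r_2=l$ and $r_3=m$. As in \cite{source}, let $S$ and $Q$ be the points at which the line through $E(0)$ parallel to $V_1V_2$ meets the edges $V_2V_3$ and $V_1V_3$, respectively.

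\begin{theorem}\label{th:MD}
The game length of the $\cD$-strategy is
\begin{equation}\label{eq:MD}
M_\cD=\sum_i a_ir_i=\|S-Q\|+\|Q-V_1\|\ .
\end{equation}
In particular, $M_\cD\le l$.
\end{theorem}
\begin{proof}
Consider any motion of the evader. By \eqref{eq:bary}, $e=\sum_i\dot\lambda_iV_i$ and $\sum_i\dot\lambda_i=0$. At a given time, let $V_k$ be a vertex maximizing $e'V_k$, so that $0\le e'(V_k-V_i)\le r_i$ for all $i$. Then
\begin{equation}\label{eq:key}
1=e'e=\sum_i(-\dot\lambda_i)\,e'(V_k-V_i)\le\sum_i r_i\,[-\dot\lambda_i]_+\ .
\end{equation}
If the evader is still free at time $t$, integrating \eqref{eq:key} and using \eqref{eq:budget} gives $t\le\sum_ia_ir_i$.

Conversely, fix $0<\theta<1$ and let the evader perform the three straight displacements $\theta a_i(W_i-V_i)$, one after the other. The $i$-th one lowers $\lambda_i$ by $\theta a_i<a_i$ and lowers no other coordinate. By \eqref{eq:budget}, there is no capture along this path, whose length is $\theta\sum_ia_ir_i$. Letting $\theta\to1$ proves the first equality in \eqref{eq:MD}.

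Finally, $S=(a_1+a_2)V_2+a_3V_3$ and $Q=(a_1+a_2)V_1+a_3V_3$. Hence $\|S-Q\|=(a_1+a_2)l$ and $\|Q-V_1\|=a_3m$, which gives the second equality.
\end{proof}

\begin{remark}
The last expression in \eqref{eq:MD} is the one found in \cite[Theorem~1]{source}. The evasion path proposed there corresponds to $W_2=W_3=V_1$, $W_1=V_2$, the order $i=2,3,1$, and $\theta\to1$. Bounding the capture time by integrating the closing rates of the pursuers goes back to \cite{pshenichnyi}. It is the choice of the weights $r_i/(2h_i)$ for these rates that makes the bound exact.
\end{remark}

\section{Lower bound on capture time}\label{sec:lower}

For the cooperative game, we only need the familiar fact that the evader can safely reach any interior point of its Voronoi cell. This is the first leg of the two-leg evasion used in \cite[Theorem~2]{source}.

\begin{theorem}\label{th:LB}
Let $R=\max_i\|V_i-E(0)\|$. Then $M_\cC\ge R>l/2$.
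\end{theorem}
\begin{proof}
Let the evader run straight towards a vertex at distance $R$. For $t<R$, the point $E(t)$ is interior to $\cV$, so $\|E(t)-P_i(0)\|>\|E(t)-E(0)\|=t$ for all $i$. No pursuer can be there at time $t$, whence $M_\cC\ge R$. Since $E(0)$ is not on the edge $V_1V_2$, one has $2R\ge\|V_1-E(0)\|+\|V_2-E(0)\|>l$.
\end{proof}

\section{Cooperative vs decentralized pursuit strategies}\label{sec:comparison}

The theorem of Casini and Garulli now follows, with a strict upper inequality.

\begin{theorem}\label{th:main}
In every game satisfying Assumptions~\ref{ass:speed} and~\ref{ass:hull}, the quantity $M_\cD$ in \eqref{eq:MD} satisfies
\begin{equation}\label{eq:main}
M_\cC\le M_\cD<2M_\cC\ .
\end{equation}
\end{theorem}
\begin{proof}
Cooperating pursuers are free to play the $\cD$-strategy. So, by Theorems~\ref{th:MD} and~\ref{th:LB}, $M_\cC\le M_\cD\le l<2M_\cC$.
\end{proof}

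The rest of the section shows that neither constant in \eqref{eq:main} can be improved. Theorems~4 and~5 of \cite{source} are worded as equalities, but are proved there as limits along degenerating games. They are stated here directly as limits. For the factor two no other reading is possible, in view of \eqref{eq:main}.

\begin{theorem}\label{th:one}
There are games in which $M_\cD/M_\cC$ is arbitrarily close to $1$.
\end{theorem}
\begin{proof}
Fix any triangle, take $E(0)$ in its interior, and place the pursuers at the mirror images of $E(0)$ in the lines of the three edges. By \eqref{eq:cell}, the triangle is $\cV$. Theorems~\ref{th:MD}--\ref{th:main} give $\|V_2-E(0)\|\le M_\cC\le M_\cD\le l$, and the first term tends to $l$ as $E(0)\to V_1$.
\end{proof}

For the other constant, we borrow from \cite{source} the use of a flat isosceles cell and of a two-step pursuit ending with the $\cD$-strategy. The first step is different: two pursuers move as a rigid pair. This avoids the assumption, made in \cite{source}, that the evader keeps heading to the same side during an initial time interval.

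\begin{theorem}\label{th:two}
There are games in which $M_\cD/M_\cC$ is arbitrarily close to $2$.
\end{theorem}
\begin{proof}
Let $0<\eps<1$ and
$$
E(0)=(0,0)\ ,\quad P_1(0)=(-\eps,1)\ ,\quad P_2(0)=(\eps,1)\ ,\quad P_3(0)=(0,-\eps)\ .
$$
By \eqref{eq:cell}, $\cV=\{(x,y)\colon y\ge-\eps/2,\ \eps|x|+y\le(1+\eps^2)/2\}$. Its longest edge is the horizontal one, so \eqref{eq:MD} gives
\begin{equation}\label{eq:long}
M_\cD\ge\|S-Q\|=(1+\eps^2)/\eps\ .
\end{equation}
Write $e=(e_x,e_y)$. Set $u=(\eps,1)$ when $e_x\ge0$, and $u=(-\eps,1)$ otherwise. The pursuers play as follows.
\begin{enumerate}
\item While the second component of $z_1$ exceeds $\eps$, they use $w_1=w_2=w(u,e)$ and $w_3=w(z_3,e)$.
\item From then on, they use the $\cD$-strategy.
\end{enumerate}

During step 1, one can write $z_1=(p-\eps,q)$, $z_2=(p+\eps,q)$ and $z_3=(0,-d)$, where $(p,q,d)$ starts from $(0,1,\eps)$. By \eqref{eq:D},
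\begin{equation}\label{eq:pair}
\dot q=-\frac{2\,[\eps|e_x|+e_y]_+}{1+\eps^2}\ ,\qquad |\dot p|=-\eps\dot q\ ,\qquad \dot d=-2[-e_y]_+\ .
\end{equation}
Since $e_y+2[-e_y]_+=|e_y|$, it follows that
$$
\frac{1+\eps^2}{2}\,\dot q+\dot d\le-\eps|e_x|-|e_y|\le-\eps\ .
$$
As $q$ and $d$ are positive until step 1 ends, this step lasts at most $\frac{1+\eps^2}{2\eps}+1$. By \eqref{eq:long}, this is at most $M_\cD/2+1$.

Suppose that step 1 ends without capture. At that moment $q=\eps$, and \eqref{eq:pair} gives $0<d\le\eps$ and $|p|\le\eps(1-\eps)$. Hence $\eps^2\le\eps\pm p\le2\eps$. Move the origin to the evader, and let $(x,y)$ be a point of its current Voronoi cell. Apply the inequality in \eqref{eq:cell} to the current $z_3$, and then to $z_2$ if $x\ge0$ or to $z_1$ if $x<0$. One gets
$$
y\ge-\eps/2\ ,\qquad \eps^2|x|+\eps y\le5\eps^2/2\ .
$$
So the cell lies in the triangle with vertices $(\pm3,-\eps/2)$ and $(0,5\eps/2)$, which has diameter $6$. In particular the cell is bounded, so Assumption~\ref{ass:hull} holds again, and by Theorem~\ref{th:MD} step 2 lasts at most $6$.

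Therefore $M_\cC\le M_\cD/2+7$. Together with \eqref{eq:main} and \eqref{eq:long}, this gives $1/2<M_\cC/M_\cD\le1/2+7\eps$, and it remains to let $\eps\to0$.
\end{proof}

\begin{remark}
Apart from the expression involving $S$ and $Q$, the proofs of Lemma~\ref{lem:budget} and Theorems~\ref{th:MD}--\ref{th:main} do not use planarity. For $n+1$ pursuers in $\rr^n$, $n\ge2$, under the same two assumptions, $\cV$ is a simplex with longest edge $l$. The same lines then give $M_\cD=\sum_ia_ir_i$ and $M_\cC\le M_\cD<2M_\cC$.
\end{remark}

\section{Examples}\label{sec:examples}

If the two longest edges of $\cV$ are equal, then all the $r_i$ equal $l$, and \eqref{eq:MD} gives $M_\cD=l$ wherever the evader starts. This explains the observation made in \cite{source} for equilateral cells. For every other shape, $M_\cD=l-a_3(l-m)<l$.

For instance, let $V_1=(4,0)$, $V_2=(0,3)$, $V_3=(0,0)$, with the evader at the centroid. Then $M_\cD=(5+5+4)/3=14/3$ and $R=\sqrt{73}/3$, so $M_\cC/M_\cD\ge\sqrt{73}/14>0.61$. For a specific game such as this one, the lower bound in \cite[Theorem~2]{source} is larger than $R$, but that refinement is not needed for Theorems~\ref{th:main}--\ref{th:two}.

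\section{Conclusions}\label{sec:conclusions}

The factor-two bound for three equal-speed pursuers surrounding an evader has been reduced to two facts about the longest edge $l$ of the initial Voronoi cell. Decentralized pursuit ends within time $l$, because each barycentric coordinate of the evader can decrease in total by at most its initial value. No pursuit can guarantee capture within time $l/2$, because the evader can run towards the farthest vertex. The argument determines $M_\cD$ exactly but only bounds $M_\cC$, whose exact value has not been addressed here.

\begin{thebibliography}{10}

\bibitem{isaacs}
R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{petrosyan}
L.~A. Petrosyan, \emph{Differential Games of Pursuit}. World Scientific, 1993.

\bibitem{pshenichnyi}
B.~N. Pshenichnyi, ``Simple pursuit by several objects,'' \emph{Cybernetics}, vol.~12, no.~3, pp. 484--485, 1976.

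\bibitem{jankovic}
V.~Jankovi\'c, ``About a man and lions,'' \emph{Matemati\v{c}ki Vesnik}, vol.~2, no.~15, pp. 359--362, 1978.

\bibitem{kopparty}
S.~Kopparty and C.~V. Ravishankar, ``A framework for pursuit evasion games in $\rr^n$,'' \emph{Information Processing Letters}, vol.~96, no.~3, pp. 114--122, 2005.

\bibitem{pashko}
S.~V. Pashko and A.~L. Yalovets, ``Maximal time of pursuit for the strategy of parallel approach'' (in Russian), \emph{Problems in Programming}, 2014. Cited from memory.

\bibitem{zhou}
Z.~Zhou, W.~Zhang, J.~Ding, H.~Huang, D.~M. Stipanovi\'c, and C.~J. Tomlin, ``Cooperative pursuit with Voronoi partitions,'' \emph{Automatica}, vol.~72, pp. 64--72, 2016.

\bibitem{switching}
M.~Casini and A.~Garulli, ``Switching pursuit strategies for multi-pursuer single-evader games,'' \emph{Systems \& Control Letters}, vol. 206, 106284, 2025.

\bibitem{source}
M.~Casini and A.~Garulli, ``Cooperative versus decentralized strategies in three-pursuer single-evader games,'' arXiv:2001.09048, 2020. Conference version: ``Cooperative versus non-cooperative strategies in three-pursuer single-evader games,'' \emph{European Control Conference}, pp. 465--470, 2020.

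\bibitem{journal}
M.~Casini and A.~Garulli, ``On the advantage of centralized strategies in the three-pursuer single-evader game,'' \emph{Systems \& Control Letters}, 2022.

\end{thebibliography}

\end{document}
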